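# Instance-Optimal Good Arm Identification with Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In good arm identification (GAI), an agent outputs arms whose means exceed a threshold, and every output should come as early as possible. Optimal leading constants are known for a fixed number $K$ of arms and an error rate $\delta\to0$. For large $K$, the known bounds differ by logarithmic factors. We close this gap, including the leading constant, when the number $\lambda$ of outputs is large and the Bernoulli means keep a fixed distance from the threshold, 0 and 1. One $\delta$-PAC algorithm reaches its $\lambda$-th output within a factor $1+\epsilon$ of the best algorithm that is told $\lambda$ and the unordered list of means. If $\delta$ is fixed and at least half of the arms are bad, this holds simultaneously for all $\lambda$ above a constant, whatever $K$ and the means are. We also treat varying $\delta$. The optimal time is described by a closed formula and a one-arm optimal stopping problem. For the first output, we show that a factor $1+\epsilon$ is impossible.

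## 1 Introduction

Kano et al. (2019) introduced GAI for settings, such as drug screening and recommendation, in which a satisfactory option is useful as soon as it is certified. Its objective is a whole sequence: the times $\tau_1,\tau_2,\dots$ of the successive outputs should all be small. They showed that, as $\delta\to0$, one algorithm nearly matches a lower bound for every $\tau_\lambda$, even though that bound allows the algorithm to know $\lambda$. They also noted that their bounds separate once $K$ is of order $\log(1/\delta)/\log\log(1/\delta)$, or when good arms are nearly tied. A screen of thousands of candidates at $\delta=0.05$ is far outside the range covered.

Later work has taken two directions. For fixed $K$ and $\delta\to0$, exact constants were obtained by Degenne and Koolen (2019) for one output, by Cho et al. (2025) for all outputs with distinct means, and by Xing and Fellouris (2026) for all outputs with simple hypotheses. For general $K$, Katz-Samuels and Jamieson (2020) showed that finding $\lambda$ of $m$ good arms takes a number of pulls that scales with $\lambda K/m$, up to gap and logarithmic factors. Li and Cheung (2026) characterized the case $\lambda=1$ up to polylogarithmic factors.

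Exact results with many arms assume knowledge of the distributions. Malloy and Nowak (2014) treat full recovery of a sparse set with two reward distributions, with a lower bound for coordinate-wise procedures. Chandrasekaran and Karp (2014) and Schmit et al. (2019) treat an infinite supply of arms from a known prior.

Can all output times be minimized simultaneously when $K$ is arbitrary and the means are unknown? We show that they can, to first order, after a bounded number of outputs. Our contributions are as follows.

1. We prove lower bounds that account, with exact constants, for finding candidates, confirming them, and dismissing bad arms (Theorem 1).
2. We give an algorithm within a factor $1+\epsilon$ of the instance optimum for all large $\lambda$, uniformly in $K$ and with ties allowed (Theorem 4, our main result).
3. We show that no algorithm achieves this for $\lambda=1$ (Proposition 1). Thus the "dilemma of confidence" of Kano et al. has a first-order price for the first output, and this price vanishes as outputs accumulate.

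Our bounds on running time assume a fixed margin around the threshold, which Katz-Samuels and Jamieson and Li and Cheung do not need. Correctness holds on every instance.

## 2 Good Arm Identification

We first define the problem and the benchmark, and then state the lower bounds.

### 2.1 Problem Formulation

There are $K$ Bernoulli arms with means $\mu_1\ge\dots\ge\mu_K$. Arm $i$ is *good* if $\mu_i\ge\xi$ and *bad* otherwise, and $m$ is the number of good arms. The agent sees the arms under a uniformly random labelling, which is included in all probabilities. It pulls arms, outputs distinct arms, and may stop. Let $\tau_\lambda$ be the number of pulls before the $\lambda$-th output, or before stopping if that comes first. We assume $\delta\le1/2$.

**Definition 1** (Kano et al., 2019). An algorithm is *$(\lambda,\delta)$-PAC* if, on every instance in $[0,1]^K$, the following event has probability at most $\delta$:

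- when $m\ge\lambda$, it stops with fewer than $\lambda$ outputs, or one of its first $\lambda$ outputs is bad;
- when $m<\lambda$, it makes $\lambda$ outputs.

It is *$\delta$-PAC* if it is $(\lambda,\delta)$-PAC for every $\lambda$.

**Definition 2.** For an instance $\mu$ and $1\le\lambda\le m$, let $\mathrm{OPT}_\lambda$ be the infimum of $\mathbb E_\mu[\tau_\lambda]$ over all $(\lambda,\delta)$-PAC algorithms.

The competitor may therefore be designed for $\mu$ and $\lambda$, and lacks only the labels. Benchmarks of this kind are used by Chen and Li (2015) and Simchowitz et al. (2017).

Fix $\gamma>0$ with $\xi\in[2\gamma,1-2\gamma]$. An instance is *separated* if $\mu_i\in[\gamma,1-\gamma]$ and $|\mu_i-\xi|\ge\gamma$ for all $i$. All statements about running times concern separated instances and $\lambda\le m$.

Fix also an accuracy $\epsilon\in(0,1/10)$. The notation $O(\epsilon)$ hides an absolute constant, and $C_\gamma$ denotes constants depending only on $\gamma$. Constants $C$ may also depend on $\epsilon$ and on the fixed parameters in use, but never on $K,\delta,\lambda$ or $\mu$.

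**Table 1: Notation list**

| Symbol | Meaning |
|---|---|
| $d(x,y)$ | Binary relative entropy |
| $L$ | $\log(1/\delta)$ |
| $B(y)$ | Number of bad arms with mean at least $y$ |
| $G(x)$ | Number of good arms with mean at most $x$ |
| $H$ | $K/m+L+\log(1+\lambda(K-m)/K)$ |
| $r$ | Number of distinct means |
| $F$ | $\min\{L,\log r\}$ |

### 2.2 Lower Bound on the Sample Complexity

For a good mean $x$ and a bad mean $y$, define

$$c(x)=\max_{\gamma\le y'\le\xi}\frac{L+\log(1+\lambda B(y')/K)}{d(x,y')},\qquad g(y)=\max_{\xi\le x'\le1-\gamma}\frac{\log^+\frac{G(x')}{m-\lambda+1}}{d(y,x')}.\tag{1}$$

The price $c(x)$ is the cost of confirming an arm. The cost $g(y)$ is paid on bad arms so that at most $m-\lambda$ good arms remain hidden among them. Put

$$T_\lambda=\sum_{i\le\lambda}c(\mu_i)+\sum_{j>m}g(\mu_j).\tag{2}$$

This quantity will be accurate up to a bounded number of pulls per arm. When good arms are rare, those pulls can dominate, so we need a second quantity.

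A *screening rule* of depth $h$ is a prefix-closed, possibly empty, set $W$ of binary strings of length less than $h$. It pulls an arm as long as the arm's reward history lies in $W$, and *shortlists* the arm if it receives $h$ pulls. For an arm of mean $x$, let $s_W(x)$ be the expected number of pulls and $q_W(x)$ the probability of being shortlisted. Define

$$\Pi(\theta)=\max_W\Big\{\sum_{i\le m}q_W(\mu_i)(\theta-c(\mu_i))^+-\sum_{i\le K}s_W(\mu_i)\Big\},\qquad V_h(\ell)=\sup_{\theta\ge0}\{\theta\ell-\Pi(\theta)\}.\tag{3}$$

Here $\Pi(\theta)/K$ is the value of an optimal stopping problem for one random arm when an output is worth $\theta$.

**Theorem 1.** *(a) For every $\lambda\le m$,*
$$\mathrm{OPT}_\lambda\ge(1-\delta)(1-\epsilon)T_\lambda-C(K+\lambda F).$$
*(b) Fix $h\ge1$ and $\kappa\in(0,1)$. For every $\lambda\le(1-\kappa)m$,*
$$\mathrm{OPT}_\lambda\ge(1-\delta)(1-\epsilon)V_h(\lambda)-CH-C\lambda(1+F+\log H).$$

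The proof is in Section 5. The next lemma gives the sizes of the main terms.

**Lemma 1.**

*(i) We have $(H-K/m)/C_\gamma\le c(x)\le C_\gamma(H-K/m)$ and $g(y)\ge C_\gamma^{-1}\log\frac m{m-\lambda+1}$. In particular, $\lambda H\le K+C_\gamma T_\lambda$.*

*(ii) For $0\le\ell\le m$, we have $\ell H/C_\gamma\le V_h(\ell)\le C_\gamma h\ell H$.*

*(iii) If $\lambda\le(1-\kappa)m$, every subgradient of $V_h$ on $[0,(1+\kappa/2)\lambda]$ is at most $C_\gamma hV_h(\lambda)/(\kappa\lambda)$.*

*Proof.* The divergences in (1) lie in $[2\gamma^2,C_\gamma]$, which gives (i).

A nonempty rule costs at least $K$ pulls in total. Hence $\Pi(\theta)=0$ for $\theta=\max\{K/m,c(\mu_1)\}$, which gives the lower bound in (ii). The full and empty rules give $\Pi(\theta)\ge\frac\ell m\big(m(\theta-c(\mu_m))-hK\big)$, which gives the upper bound.

By convexity, the subgradients in (iii) are at most $V_h((1+\kappa)\lambda)/(\kappa\lambda/2)$. Now apply (ii). ∎

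## 3 Algorithms

### 3.1 Naive Algorithms

Confidence-bound algorithms such as HDoC (Kano et al., 2019) cannot attain Theorem 1. They begin by pulling every arm, although $V_h(\lambda)$ may be far smaller than $K$. They also test every arm against $\xi$ at level about $\delta/K$, whereas (1) charges for multiplicity only where bad arms actually lie. An optimal algorithm has to learn both the prices and the screening rule from a small part of its budget.

### 3.2 Proposed Algorithm

We call our algorithm CAST (Census And Scheduled Trials). Its subroutines use a mesh $\eta\le\gamma/8$, a large integer $h$ and a large constant $A$.

**Grid.** The *cells* are the intervals $[\xi+k\eta,\xi+(k+1)\eta)$, $k\in\mathbb Z$, that meet $[0,1]$. A cell $I$ is *lower* or *upper* according to its side of $\xi$, and $e_I$ is its endpoint nearest to $\xi$. The set $Z$ of *cutoffs* consists of the grid points in $(\xi+\gamma-\eta,1-\gamma]$. For a good mean $x$, let $z(x)$ be the largest cutoff not exceeding $x$. The smallest cutoff is $z_0=z(\xi+\gamma)$.

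**Watch.** To watch an arm with an interval having endpoints $x\le x'$, pull it until, for some $n$, the sum of its $n$ new rewards leaves
$$\big[(x-\eta/2)n-\sqrt h,\ (x'+\eta/2)n+\sqrt h\big].$$

**Census of length $\nu$.** For each cell $I$, watch independent uniformly random arms with $I$, one after another, until $\nu$ pulls have been made. Let $w_I\ge1$ be $\nu$ divided by the number of arms drawn. Set

$$\beta_I=\log\frac A\delta+(1+\eta)\log w_I,\qquad n(z)=h+\Big\lceil\max_{I\text{ lower}}\frac{\beta_I}{d(z-2\eta,e_I)}\Big\rceil.\tag{4}$$

The function $n(z)$ is nonincreasing.

**Trial at $z\in Z$.** Draw an integer uniformly from $\{1,\dots,\lceil\eta n(z)\rceil\}$, and watch the arm with $[z,1]$ for at most that many pulls. If the watch has not ended, take $n(z)$ further pulls, and *accept* the arm if their mean is at least $z-2\eta$.

**Schedule.** Let $\mathbb T$ be the following finite tree of operations. It contains the binary strings $v$ of length less than $h$, ordered by prefix. Operation $v$ pulls an arm whose screening rewards so far are $v$. Below each $v$ of length $h-1$ hangs a path of nodes $(v,z)$, with $z\in Z$ decreasing. Operation $(v,z)$ gives a trial at $z$ to an arm that underwent operation $v$ and has not been accepted.

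A *plan* is a subset of $\mathbb T$ closed under taking ancestors. A *schedule* is a chain of plans $\emptyset=P_0\subsetneq\dots\subsetneq P_k=\mathbb T$. To run it, give the arms independent uniform marks in $[0,1]$. In pass $j$, visit the arms in order of their marks, and perform on each the applicable operations of $P_j\setminus P_{j-1}$.

**Evidence.** For an arm with $n$ pulls and empirical mean $\hat\mu$, let
$$E_I=n\,d(\hat\mu,e_I)\chi_I-2\log(n+1).$$
Here $\chi_I$ indicates $\hat\mu>e_I$ for a lower cell and $\hat\mu<e_I$ for an upper cell. At $n=0$, put $E_I=0$. The arm's *index* is $\max_{I\text{ upper}}(\log w_I-E_I)$.

> **Algorithm 1: CAST.** An accepted arm is output at once, unless it was output earlier.
>
> 1. With probability $(1-\epsilon)\delta$, stop.
> 2. Draw $J$ uniformly from $\{1,\dots,\lceil1/\epsilon\rceil\}$. Run Phase I, and interrupt it after $\Theta=2^JRK$ pulls.
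> 3. Run Phase II from scratch, and stop.
>
> **Phase I.** Draw $U$ uniformly from $[0,1]$. For $j=0,1,\dots$, run an *epoch* of size $Q=e^{(j+U)/\epsilon}/\rho$. Each run below uses fresh randomness and ignores the acceptances of other runs.
>
> - (a) Take a census of length $\lceil\rho Q\rceil$.
> - (b) For at most $\rho Q$ pulls, give trials at $z_0$ to independent uniformly random arms.
> - (c) Run each schedule for at most $\rho Q$ pulls on a subsample that retains each arm independently with probability $\rho$. Its score is $\int_0^{\rho Q}(\text{acceptances within }t\text{ pulls})\,dt$.
> - (d) Run a schedule of highest score on all arms, for at most $Q$ pulls.
>
> **Phase II.** Use $(h_0,A_0)$ in place of $(h,A)$.
>
> - (a) Take a census of length $K$.
> - (b) For $z\in Z$ in decreasing order, give a trial at $z$ to every arm not yet accepted in this phase.
> - (c) Restart the counts of the remaining arms. While any remain, pull one of largest index. Accept it if $E_I\ge\beta_I$ for all lower cells. Otherwise discard it if its index is at most $-\log(A_0/\delta)$.

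The parameters are fixed in the order $\eta,h_0,A_0,R,\kappa,h,\rho,A$, where $\kappa$ appears only in the analysis. Each of $\eta,\kappa,\rho$ is sufficiently small, and each of the others is a sufficiently large integer, given $\gamma$, $\epsilon$ and its predecessors.

**Theorem 2.** *CAST is $\delta$-PAC, for any choice of $\Theta$. It stops almost surely if no mean equals $\xi$.*

Let $\tau^{\rm I}$ be the time at which an uninterrupted Phase I has accepted $\lambda$ distinct arms. Let $\tau^{\rm II}$ be the time at which Phase II has accepted $\lambda$ arms or ended.

**Theorem 3.** *(a) For every $\lambda\le m$, we have $\mathbb E[\tau^{\rm II}]\le(1+O(\epsilon))T_\lambda+CK$, where $C$ does not depend on $R,\kappa,h,\rho,A$.*

*(b) If $\lambda\le(1-\kappa)m$ and $\min\{\lambda,H\}\ge C$, then $\mathbb E[\tau^{\rm I}]\le(1+O(\epsilon))V_h(\lambda)$.*

These theorems are proved in Appendices A and B. Together with Theorem 1, they give the main result.

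**Theorem 4.** *There is $C_*=C_*(\gamma,\epsilon)$ such that CAST satisfies the following for every $K$, every $\delta\le1/2$, every separated instance $\mu$ and every $\lambda\in[C_*,m]$.*

*(i) If $H\ge C_*(1+F)$, then*
$$\mathbb E_\mu[\tau_\lambda]\le(1+O(\epsilon))\,\mathrm{OPT}_\lambda(\mu).$$

*(ii) If only $H\ge C_*$, the same bound holds with $\mathrm{OPT}_\lambda(\mu')$ on the right, for a separated instance $\mu'$ with $\|\mu'-\mu\|_\infty\le\epsilon$.*

If $m\le K/2$, then $H\ge\log(\lambda/2)$, while $F\le L$ always. For fixed $\delta$, the condition in (i) then asks only that $\lambda$ exceed a constant. The same is true uniformly in $\delta$ if the number of distinct means is bounded.

*Proof.* (i) Put $u=\mathrm{OPT}_\lambda/(1-\delta)$, and let $\tau'$ be the output time without line 1. Since $\mathbb E\tau_\lambda\le(1+\epsilon)(1-\delta)\mathbb E\tau'$, it suffices to prove $\mathbb E\tau'\le(1+O(\epsilon))u$. For each value of $\Theta$, independence of the phases gives

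$$\mathbb E\tau'\le\mathbb E\min\{\tau^{\rm I},\Theta\}+\mathbb P[\tau^{\rm I}>\Theta]\,\mathbb E\tau^{\rm II}.\tag{5}$$

By Lemma 1(i), $\lambda F\le(K+C_\gamma T_\lambda)/C_*$. For large $C_*$, Theorems 1(a) and 3(a) therefore give

$$\max\{T_\lambda,\mathbb E\tau^{\rm II}\}\le(1+O(\epsilon))u+C_1K,\tag{6}$$

where $C_1$ is determined before $R$. Take $R\ge C_1/\epsilon$. By (6), there is $C_2$ such that $T_\lambda\ge C_2K$ implies $\Theta+C_1K\le\epsilon u$. In that case (5) finishes the proof.

Suppose now that $T_\lambda<C_2K$. We claim that $\lambda\le(1-\kappa)m$, for a small enough $\kappa\le1/2$ and large $C_*$. Otherwise Lemma 1(i) gives a contradiction in both of the following cases:

- If $m\le K/2$, then $T_\lambda\ge(K/C_\gamma)\log\frac1{\kappa+1/\lambda}$.
- If $m>K/2$, then $\lambda>K/4$ and $T_\lambda\ge K(H-2)/C_\gamma$.

Theorems 1(b) and 3(b) thus apply. By Lemma 1(ii), the remainder in Theorem 1(b) is at most $\epsilon V_h(\lambda)$ for large $C_*$. Hence, for some $u'=(1+O(\epsilon))u$, we have $\mathbb E\tau^{\rm I}\le u'$ and $\mathbb E\tau^{\rm II}\le u'+C_1K$. By Markov's inequality, (5) is at most
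$$\min\{u',\Theta\}+\min\{1,u'/\Theta\}(u'+C_1K)\le u'\Big(1+\epsilon+\min\Big\{\frac\Theta{u'},\frac{u'}\Theta\Big\}\Big).$$
The last minimum sums to at most 4 over the values of $J$, so its mean is at most $4\epsilon$.

(ii) Round each mean by at most $\iota\le\epsilon$ to a fixed finite set, keeping the instance separated. Primes refer to the rounded instance. Then $H'=H$, and $F'$ is bounded in terms of $\iota$. With $\alpha=1+C\iota$, we have, arm by arm,
$$c\le\alpha c',\qquad g\le\alpha g',\qquad s_W\le\alpha s_W',\qquad q_W\ge q_W'/\alpha.$$
Thus $T_\lambda\le\alpha T'_\lambda$. Also $\Pi(\alpha^2\theta)\ge\alpha\Pi'(\theta)$, so $V_h(\lambda)\le\alpha V_h'(\alpha\lambda)$. For small $\iota$ and $\lambda\le(1-\kappa)m$, Lemma 1(iii) bounds this by $(1+\epsilon)V_h'(\lambda)$. Repeat the proof of (i), applying Theorem 1 to $\mu'$ and Theorem 3 to $\mu$. ∎

**Corollary 1.** *Consider a sequence of separated problems with $H/(1+F)\to\infty$.*

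*(a) If $T_\lambda/K\to\infty$, then $\mathrm{OPT}_\lambda\sim(1-\delta)T_\lambda$.*

*(b) If $\lambda\to\infty$ and $\limsup\lambda/m<1$, then*
$$\lim_{h\to\infty}\ \limsup\Big|\frac{\mathrm{OPT}_\lambda}{(1-\delta)V_h(\lambda)}-1\Big|=0.$$

*Proof.* Theorem 1 and Lemma 1 give the lower bounds. Theorems 2 and 3 and (5) give the upper bounds, where for (b) we let $\Theta\to\infty$ on each instance. ∎

By the claim in the proof of Theorem 4, every such sequence with $\lambda\to\infty$ has a subsequence covered by (a) or (b).

**Remark 1.** Line 1 is there because Definition 1 lets the competitor give up with probability close to $\delta$. Deleting it costs a factor of at most $1/(1-\delta)$.

**Remark 2.** Several ingredients have precedents. Estimating the number of true nulls to relax a union bound is the plug-in Bonferroni idea (Finner and Gontscharuk, 2009). The watch is a one-sided sequential test of the kind used by Chandrasekaran and Karp (2014). The nesting of optimal plans in Lemma 7 is the decomposition argument of Sidney (1975); see Gupta et al. (2019) for related index policies with known models. Randomly shifted geometric budgets are standard in online algorithms (Chrobak and Kenyon-Mathieu, 2006).

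### 3.3 Gap between Lower and Upper Bounds

The requirement that $\lambda$ be large cannot be dropped.

**Proposition 1.** *Let $\xi+\gamma\le x<x'\le1-\gamma$. There are $\alpha,\epsilon_0>0$ with the following property. For all small $\delta$ and $K=\lceil\alpha L\rceil$, no $(1,\delta)$-PAC algorithm satisfies $\mathbb E\tau_1\le(1+\epsilon_0)\mathrm{OPT}_1$ on both $(x,\dots,x)$ and $(x',x,\dots,x)$.*

*Proof.* Put $c=L/d(x,\xi)$ and $1-4a=d(x,\xi)/d(x',\xi)$. For small $\alpha$, Phase II with small $\epsilon$ shows that $\mathrm{OPT}_1\le(1-2a)c$ on the second instance. On the first instance, $\mathrm{OPT}_1\le(1+o(1))c$. To see this, give one arm a fixed-sample test of level $\delta/2$ and power $1-o(1)$, and run Phase II if it fails.

Suppose an algorithm is within $1+\epsilon_0$ on the first instance. By Lemma 3 below, it spends at least $(1-\epsilon_0-o(1))c$ expected pulls on the arm it outputs. It therefore pulls at most $3\epsilon_0c$ distinct arms on average.

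Give the better arm a uniformly random label. The runs on the two instances coincide unless that label is pulled, which has probability at most $3\epsilon_0c/K$. By Lemma 3 again, on the second instance
$$\mathbb E\tau_1\ge(1-\epsilon_0)c\,(1-\delta-3\epsilon_0c/K)-O(\log L).$$
For small $\epsilon_0$ and $\delta$, this exceeds $(1-a)c>(1+\epsilon_0)(1-2a)c$. ∎

Some questions remain. We have not determined whether the condition involving $F$ is necessary. It enters because a competitor might recognize individual bad arms by their exact means. We do not treat shrinking margins or optimize the final stopping time. The constant $C_*$ is also very large, since CAST tries every schedule, so the algorithm is not yet practical.

## 4 Examples

The following are consequences of Corollary 1(a).

**Example 1 (the original bound in a wider range).** Suppose $K\log(2\lambda)=o(\lambda L)$. Then $\log K=o(L)$ and $g\le C_\gamma\log\lambda$. Hence $\mathrm{OPT}_\lambda\sim\sum_{i\le\lambda}L/d(\mu_i,\xi)$, which is the leading term of Kano et al. Ties are allowed, and $K$ may be much larger than $L$.

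**Example 2 (close to the threshold).** Let $\xi=0.5$, with half of the means at $0.55$ and half at $0.45$. Fix $\delta$, and let $\lambda=K/4\to\infty$. Then
$$\mathrm{OPT}_\lambda\sim(1-\delta)\frac{\lambda\log K}{d(0.55,0.45)}\approx49.8\,(1-\delta)\lambda\log K.$$
HDoC requires more than $200\log K$ pulls to output an arm whose empirical mean is $0.55$.

**Example 3 (the last outputs of a sparse instance).** Let $m$ arms have mean $x$ and the others mean $y$, with $m\to\infty$, $m=o(K)$ and $\delta$ fixed. If $m-\lambda+1=m^{a+o(1)}$ with $0\le a<1$, then
$$\mathrm{OPT}_\lambda\sim(1-\delta)(1-a)\frac{K\log m}{d(y,x)}.$$
At $a=0$ this is the rate of Malloy and Nowak (2014), here for arbitrary adaptive algorithms.

## 5 Proof of Theorem 1

Fix a $(\lambda,\delta)$-PAC algorithm with $\mathbb E\tau_\lambda<\infty$, and halt it at $\tau_\lambda$. Let $N_i$ be the number of pulls of arm $i$. Let $O$ be the set of its outputs if there are $\lambda$ of them, and $O=\emptyset$ otherwise. The event $\mathcal S=\{\emptyset\ne O\subseteq[m]\}$ has probability at least $1-\delta$. On every instance,

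$$\mathbb P[O\text{ contains a bad arm}]\le\delta.\tag{7}$$

Draw all rewards in advance, and let $S_{i,n}$ be the sum of the first $n$ rewards of arm $i$. An arm is *opened at depth $n$* when it receives its $(n+1)$-th pull. For the analysis, continue the run after $\tau_\lambda$ by opening first the arms of $O$ and then all other arms, in order of their labels.

**Lemma 2.** *Fix $n\ge0$. For every arm, condition on its rewards after the $n$-th, and on a statistic $\phi$ of its first $n$ rewards, either their sum or the whole string. Let $\mathcal J$ be a set of arms, determined by this information, with a common value of $\phi$.*

*(i) The members of $\mathcal J$ are opened at depth $n$ in uniformly random order.*

*(ii) For $i\in\mathcal J$, we have $\mathbb P[N_i\le n,\ O\cap\mathcal J=\{i\}]\le1/|\mathcal J|$.*

*Proof.* Reveal also the algorithm's random seed, the labels of the arms outside $\mathcal J$, and the first $n$ rewards belonging to each label. Given $\phi$, the initial strings of the members of $\mathcal J$ are i.i.d. The matching of $\mathcal J$ to its labels is therefore still uniform.

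Reveal the owner of such a label when it is opened. The revealed information determines the next action. By induction, the unopened members remain uniformly matched to the unopened labels, which proves (i).

Let $M_t$ be the reciprocal of the number of unopened members if $i$ is unopened at time $t$, and let $M_t=0$ otherwise. This is a supermartingale with $M_0=1/|\mathcal J|$. Given the information at $\tau_\lambda$, the event in (ii) has probability at most $M_{\tau_\lambda}$. Optional stopping proves (ii). ∎

We use two elementary facts. First, a sum $X$ of independent indicators satisfies
$$\mathbb E\frac1{1+X}=\int_0^1\mathbb Es^X\,ds\le\int_0^1e^{-(1-s)\mathbb EX}ds\le\frac1{\mathbb EX}.$$

Second, put $\omega=\epsilon\gamma^2/(2\log(1/\gamma))$, and let $x,y\in[\gamma,1-\gamma]$ with $|x-y|\ge\gamma$. If a string of length $k\le n$ has sum within $\omega n$ of $kx$, its likelihood ratio for $x$ against $y$ is at most

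$$e^{nd(x,y)+\epsilon\gamma^2n}\le e^{-\epsilon\gamma^2n}\,e^{(1+\epsilon)nd(x,y)}.\tag{8}$$

**Lemma 3.** *For an integer $t\in[\lambda,K]$, let $\mathcal S_t$ be the event that $\mathcal S$ holds and at most $t$ arms are pulled or output. Then*
$$\mathbb E\Big[\mathbb 1_{\mathcal S_t}\sum_{i\in O}\big((1-\epsilon)c(\mu_i)-N_i\big)^+\Big]\le C\lambda\big(1+F+\log(t/\lambda)\big).$$

*Proof.* Put $u=1+F+\log(t/\lambda)$ and $n_i=\lfloor(1-\epsilon)c(\mu_i)\rfloor$. Choose $C_0=C_0(\gamma,\epsilon)$ so that $n\ge C_0u$ implies
$$(n+1)^2e^{-\min\{2\omega^2,\epsilon\gamma^2\}n}\le e^{-u}.$$
Arms with $n_i<C_0u$ contribute at most $\lambda(C_0u+1)$. For the other good arms, let $\mathcal E_i=\mathcal S_t\cap\{i\in O,N_i\le n_i\}$. It suffices to prove $\sum_i(n_i+1)\mathbb P[\mathcal E_i]\le12\lambda$.

Let $\mathcal T_i=\{\max_{k\le n_i}|S_{i,k}-k\mu_i|\le\omega n_i\}$. On $\mathcal E_i$, arm $i$ is among the first $t$ arms opened at depth 0. Lemma 2(i) and Hoeffding's maximal inequality give
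$$\mathbb P[\mathcal E_i\setminus\mathcal T_i]\le2(t/K)e^{-2\omega^2n_i}.$$

Since $(1+\epsilon)n_i<c(\mu_i)$, there is $y_i\in[\gamma,\xi)$ such that $B_i=B(y_i)$ satisfies
$$(1+\epsilon)n_id(\mu_i,y_i)\le L+\log(1+\lambda B_i/K).$$
By (8), on $\mathcal T_i$ the likelihood ratio of at most $n_i$ rewards, for $\mu_i$ against any mean in $[y_i,\xi)$, is at most
$$\Lambda_i=e^{-\epsilon\gamma^2n_i}(1+\lambda B_i/K)/\delta.$$

*Arms with $\lambda B_i\le K$.* Form a random instance by moving each such arm to $y_i$, independently with probability $1/(2t)$. Consider the event that $i\in O$ and $i$ is the only moved arm that is pulled or output. These events are disjoint, and each puts a bad arm in $O$. By a change of measure on the transcript, the $i$-th has probability at least
$$\frac1{2t}\Big(1-\frac1{2t}\Big)^t\,\frac{\mathbb P[\mathcal E_i\cap\mathcal T_i]}{\Lambda_i}.$$
Hence (7) gives $\sum_ie^{\epsilon\gamma^2n_i}\mathbb P[\mathcal E_i\cap\mathcal T_i]\le8t$, where the sum is over these arms.

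*Arms with $\lambda B_i>K$.* We give two bounds.

For the first, some mean in $[y_i,\xi)$ is shared by at least $B_i/r$ arms. Move arm $i$ to that mean. Arms of equal mean are equally likely to be the only bad arm in $O$, so this probability is at most $\delta r/B_i$ for arm $i$. Thus $\mathbb P[\mathcal E_i\cap\mathcal T_i]\le\Lambda_i\delta r/B_i$.

For the second, let $X_k$ count the bad arms $j$ with $S_{j,n_i}=k$. If $|k-n_i\mu_i|\le\omega n_i$, then $\mathbb EX_k\ge B_i\mathbb P[S_{i,n_i}=k]/\Lambda_i$. Apply Lemma 2(ii) to arm $i$ together with these bad arms:
$$\mathbb P[\mathcal E_i,\ S_{i,n_i}=k]\le\mathbb P[S_{i,n_i}=k]\ \mathbb E\frac1{1+X_k}\le\frac{\Lambda_i}{B_i}.$$
Sum over these $k$, and take the better of the two bounds. Since $e^F=\min\{r,1/\delta\}$, we obtain
$$\mathbb P[\mathcal E_i\cap\mathcal T_i]\le2(n_i+1)e^F(\lambda/K)e^{-\epsilon\gamma^2n_i}.$$

Altogether, $\sum_i(n_i+1)\mathbb P[\mathcal E_i]\le(2t+8t+2e^F\lambda)e^{-u}\le12\lambda$. ∎

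**Lemma 4.** *Every bad arm $j$ satisfies $\mathbb E[\mathbb 1_{\mathcal S}((1-\epsilon)g(\mu_j)-N_j)^+]\le C$.*

*Proof.* We may assume $g(\mu_j)>0$. Let $n=\lfloor(1-\epsilon)g(\mu_j)\rfloor$, and let $X_k$ count the good arms $i$ with $S_{i,n}=k$. On $\mathcal S\cap\{N_j\le n\}$, at most $m-\lambda$ good arms are opened at depth $n$ after $j$. Lemma 2(i) gives
$$\mathbb P[\mathcal S,\ N_j\le n,\ S_{j,n}=k]\le\mathbb P[S_{j,n}=k]\,\frac{m-\lambda+1}{\mathbb EX_k}.$$
Let $x$ attain the maximum defining $g(\mu_j)$. Then $G(x)\ge(m-\lambda+1)e^{(1+\epsilon)nd(\mu_j,x)}$. By (8), the right side is at most $e^{-\epsilon\gamma^2n}$ whenever $|k-n\mu_j|\le\omega n$. The expectation in the lemma is therefore at most
$$(n+1)\big((n+1)e^{-\epsilon\gamma^2n}+2e^{-2\omega^2n}\big)\le C.\qquad∎$$

*Proof of Theorem 1(a).* On $\mathcal S$ we have $\tau_\lambda\ge\sum_{i\in O}N_i+\sum_{j>m}N_j$. Since $c$ is decreasing, also $\sum_{i\in O}c(\mu_i)\ge\sum_{i\le\lambda}c(\mu_i)$. Apply Lemma 4 and Lemma 3 with $t=K$, using $\lambda(1+\log(K/\lambda))\le K$. ∎

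*Proof of Theorem 1(b).* Write $V=V_h(\lambda)$. Since $\Pi$ is piecewise linear, the supremum defining $V$ is attained at some $\theta$. This $\theta$ is a subgradient of $V_h$ at $\lambda$, so Lemma 1 gives $0<\theta\le CV/\lambda\le CH$. Give good arm $i$ the weight $a_i=(\theta-c(\mu_i))^+$, and give bad arms weight 0.

Fix a small $\iota>0$. Below, $D$ denotes nonnegative random variables with $\mathbb ED\le C$, where $C$ may depend on $\iota$. Let $X$ be a sum of $[0,1]$-valued terms that are independent or sampled without replacement. Then $\mathbb Ee^{sX}\le\exp((e^s-1)\mathbb EX)$ for all real $s$ (Hoeffding, 1963). Consequently,

$$\mathbb E(X-(1+\iota)j)^+\le Ce^{-j/C}\ \text{ for }j\ge\mathbb EX,\qquad\mathbb E((1-\iota)\mathbb EX-X)^+\le C.\tag{9}$$

Continue the run until every arm of $O$ has at least $h$ pulls, and let $N_i'$ be the counts at that moment. For a string $v$ with $|v|<h$, consider the arms whose rewards begin with $v$. Let $M_v$ be their number, $a_v$ their total weight, and $f_v$ the fraction of them with $N_i'>|v|$. Put $f_v=1$ if there are none. Then
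$$\sum_i\min\{N_i',h\}=\sum_vf_vM_v.$$

Let $|w|=h-1$, and let $v$ be a prefix of $w$ with $M_v>0$. Given all rewards, the arms beginning with $v$ are opened at depth $|v|$ in uniform order, by Lemma 2. Among the first $k$ of them, let $\theta X_k$ be the total weight of those beginning with $w$. The conditional mean of $X_k$ is $\bar X_k=ka_w/(\theta M_v)$.

For each integer $j\ge1$, apply (9) to the largest $k$ with $\bar X_k\le j$, and sum over $j$. Since $X_k$ is nondecreasing, this gives $X_k\le(1+\iota)\bar X_k+D$ for all $k$ simultaneously. Taking $k=f_vM_v$, the arms of $O$ that begin with $w$ have total weight at most $(1+\iota)f_va_w+\theta D$.

Let $\bar f_v$ be the minimum of $f$ over the prefixes of $v$, including $v$. Applying (9) also to $a_w/\theta$ and $M_v$, we obtain
$$\sum_{i\in O}a_i\le(1+\iota)^2\sum_{|w|=h-1}\bar f_w\,\mathbb Ea_w+\theta D,\qquad\sum_i\min\{N_i',h\}\ge(1-\iota)\sum_v\bar f_v\,\mathbb EM_v-D.$$
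Each level set $\{v:\bar f_v>s\}$ is a screening rule. Integrating over $s\in[0,1]$ gives
$$\sum_{|w|=h-1}\bar f_w\,\mathbb Ea_w-\sum_v\bar f_v\,\mathbb EM_v\le\Pi(\theta).$$
Since $\sum_{i\in O}a_i\le\theta\lambda$, these three inequalities imply
$$\sum_{i\notin O}N_i\ge(1-\iota)\Big(\sum_{i\in O}a_i-\Pi(\theta)\Big)-2\iota\theta\lambda-(1+\theta)D-h\lambda.$$

Add $\sum_{i\in O}N_i$ and use $a_i+c(\mu_i)\ge\theta$. On $\mathcal S$ we get
$$\tau_\lambda\ge(1-\iota)V-2\iota\theta\lambda-(1+\theta)D-h\lambda-\sum_{i\in O}\big((1-\iota)c(\mu_i)-N_i\big)^+.$$
Take $t=\min\{K,\lceil V\rceil+\lambda\}$, so that $t\le C\lambda H$. On $\mathcal S\setminus\mathcal S_t$ we have $\tau_\lambda\ge V$ directly. On $\mathcal S_t$, apply Lemma 3 with $\iota$ in place of $\epsilon$. Because $\theta\lambda\le CV$, a small enough constant $\iota$ gives $\iota V+2\iota\theta\lambda\le\epsilon V$. This proves (b). ∎

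## 6 Conclusion

On separated instances, the output times of GAI can be minimized simultaneously to first order once $\lambda$ is large, without sending $\delta$ to zero or bounding $K$. Under the conditions of Theorem 4(i), knowing the target and the unordered means saves only an arbitrarily small fraction of the pulls. Finding a practical algorithm with this guarantee, and allowing the margin to shrink, remain open.

## References

- Chandrasekaran, K. and Karp, R. Finding a most biased coin with fewest flips. *COLT*, 2014.
- Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
- Cho, B., Meier, D., Gan, K. and Kallus, N. Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits. *AISTATS*, 2025.
- Chrobak, M. and Kenyon-Mathieu, C. Competitiveness via doubling. *SIGACT News*, 37(4), 2006.
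- Degenne, R. and Koolen, W. M. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- Finner, H. and Gontscharuk, V. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *JRSS B*, 71, 2009.
- Gupta, A., Jiang, H., Scully, Z. and Singla, S. The Markovian price of information. *IPCO*, 2019.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A. and Sugiyama, M. Good arm identification via bandit feedback. *Machine Learning*, 108, 2019. arXiv:1710.06360.
- Katz-Samuels, J. and Jamieson, K. The true sample complexity of identifying good arms. *AISTATS*, 2020.
- Li, Z. and Cheung, W. C. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.
- Malloy, M. L. and Nowak, R. D. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 60, 2014.
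- Schmit, S., Shah, V. and Johari, R. Optimal testing in the experiment-rich regime. *AISTATS*, 2019.
- Sidney, J. B. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23, 1975.
- Simchowitz, M., Jamieson, K. and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- Xing, Y. and Fellouris, G. Active sequential signal detection with asynchronous decisions. arXiv:2604.04755, 2026.

## A Proof of Theorem 2

The instance is arbitrary in this appendix. Let $p_I$ be the fraction of arms with mean in the cell $I$, and let $p_I^+$ be the fraction at distance less than $\eta$ from $I$. Statements about the subroutines apply to both $(h,A)$ and $(h_0,A_0)$.

**Lemma 5.** *(i) If an arm's mean lies in the interval of a watch, the watch ends with probability at most $2e^{-4\eta\sqrt h}$. If the mean is at distance at least $\eta$ from the interval, the expected length is at most $2(\sqrt h+1)/\eta$.*

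*(ii) A census of length $\nu$ satisfies $\mathbb Ew_I^{-2}\le16(1+\nu p_I)^{-2}$. Moreover,*
$$\zeta=\max_I\log^+\frac{w_I}{1+\nu p_I^+}\quad\text{satisfies}\quad\mathbb E\zeta\le C.$$

*Proof.* (i) For an arm of mean $x$ with reward sums $S_n$, apply Ville's inequality to the supermartingales $\exp(\pm4\eta(S_n-nx)-2\eta^2n)$. The second claim follows from Wald's identity, because the drift towards one boundary is at least $\eta/2$ and the overshoot is at most 1.

(ii) Let $N=\nu/w_I$ be the number of draws. For large $h$, each draw starts an endless watch with probability at least $p_I/2$. Hence $\mathbb EN^2\le\min\{\nu^2,8/p_I^2\}$, which gives the first claim.

If $N\le k$, then either one of the first $k$ draws is within $\eta$ of $I$, or the watches of the distant arms among them have total length at least $\nu$. By (i) and Markov's inequality, $\mathbb P[N\le k]\le kp_I^++Ck/\nu$. Thus $\mathbb P[w_I\ge u]\le(\nu p_I^++C)/u$, and so $\mathbb P[\zeta>u]\le Ce^{-u}$. ∎

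*Proof of Theorem 2.* Condition on the relevant census. By Chernoff's bound and (4), a trial accepts a bad arm in cell $I$ with probability at most $e^{-\beta_I}$. Chernoff's bound and a union bound over $n$ also show that any arm with mean in $I$ satisfies

$$\mathbb P[\sup_nE_I\ge u]\le e^{-u}\qquad(u\in\mathbb R).\tag{10}$$

Consider an epoch of size $Q$. Step (b) makes at most $Q$ uniform draws. A run of a schedule reaches at most $Q$ retained arms, those with the smallest marks. A given arm is among the first $Q$ with probability at most $Q/K$, independently of its rewards in that run. Each arm receives at most $|Z|$ trials in such a run, and the number of runs is a constant.

By Lemma 5(ii) and Jensen's inequality, the epoch therefore accepts a bad arm with probability at most
$$C\sum_{I\text{ lower}}Qp_I\,\mathbb Ee^{-\beta_I}\le\frac{C\delta}A\sum_{I\text{ lower}}\frac{Qp_I}{(1+\rho Qp_I)^{1+\eta}}.$$
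The sizes $Q$ form a geometric sequence, so the sum over all epochs is at most $C\delta/A$, whatever the values $p_I$. This $C$ does not depend on $A$.

In Phase II, (10) and Lemma 5(ii) bound the probability of accepting a bad arm or discarding a good arm by
$$(|Z|+1)\sum_{I\text{ lower}}Kp_I\,\mathbb Ee^{-\beta_I}+\frac\delta{A_0}\sum_{I\text{ upper}}Kp_I\,\mathbb Ew_I^{-1}\le\frac{C\delta}{A_0}.$$

Choose $A_0$ and $A$ so that each phase errs with probability at most $\epsilon\delta/2$. Including line 1, with probability at least $1-\delta$ only good arms are output, and all good arms are output before any stop. This is the $\delta$-PAC property.

Finally, if an arm's mean differs from $\xi$, then $E_I\to\infty$ almost surely for every cell on the other side of $\xi$. Phase II therefore pulls it only finitely often. ∎

## B Proof of Theorem 3

**Lemma 6.** *Condition on a census of length $\nu$, and let $h$ be large. The constant $C_\eta$ below depends only on $\eta$.*

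*(i) A trial at $z$ uses at most $2n(z)$ pulls. Its expected length is at most*
$$C_\eta\sqrt h+(1+4\eta)\,n(z)\,\mathbb P[\text{accept}],$$
*and is at most $C_\eta\sqrt h$ if the arm's mean is at most $z-\eta$.*

*(ii) An arm of mean at least $z$ is accepted with probability at least $1-h^{-2}$.*

*(iii) For $x\in[\xi+\gamma,1-\gamma]$,*

$$(1+4\eta)\,n(z(x))\le(1+\epsilon)c(x)+b,\qquad b=C\big(1+\zeta+\log^+(\nu/\lambda)\big).\tag{11}$$

*Proof.* Write $n=n(z)$ and $M=\lceil\eta n\rceil\le2\eta n$. Let $N$ be the length of the untruncated watch. The further $n$ pulls are taken with probability $\pi=M^{-1}\sum_{k=1}^M\mathbb P[N>k]$. The truncated watch has expected length at most $\sum_{k=0}^{M-1}\mathbb P[N>k]\le1+M\pi$. The trial therefore has expected length at most $1+(M+n)\pi$.

If the mean is at most $z-\eta$, then $M\pi\le\mathbb EN$. Lemma 5(i) and $n\le M/\eta$ bound the expected length by $C_\eta\sqrt h$. Otherwise the final test passes with probability at least $1-e^{-2\eta^2h}\ge1-\eta$, so $\pi\le\mathbb P[\text{accept}]/(1-\eta)$. This proves (i).

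In (ii), the failure probability is at most $2e^{-4\eta\sqrt h}+e^{-2\eta^2h}\le h^{-2}$.

For (iii), take a lower cell $I$ and put $y=\max\{e_I-2\eta,\gamma\}$. Separation gives $Kp_I^+\le B(y)$, so
$$\log w_I\le\log(1+\lambda B(y)/K)+\zeta+\log^+(\nu/\lambda).$$
Also,
$$d(z(x)-2\eta,e_I)\ge d(x-3\eta,y+2\eta)\ge d(x,y)/(1+C_\gamma\eta).$$
Substitute these bounds in (4), and take $\eta$ small. ∎

*Proof of Theorem 3(a).* Here $\nu=K$, so $\lambda\,\mathbb Eb\le CK$. By (11) and Lemma 1(i),

$$\lambda\,\mathbb En(z_0)\le C_\gamma T_\lambda+CK.\tag{12}$$

The census costs $CK$. Draw the outcomes of all possible trials, and all rewards for step (c), in advance.

*Step (b).* Sum Lemma 6(i) over the trials made up to the $\lambda$-th acceptance. Their expected cost is at most $CK$ plus $(1+4\eta)$ times the expected sum of the prices $n(z)$ of these acceptances.

Let $X'$ count the arms $i\le\lambda$ whose trial at $z(\mu_i)$ would fail. Acceptances occur in nondecreasing order of price, so the sum of prices is at most $\sum_{i\le\lambda}n(z(\mu_i))+X'n(z_0)$. Given the census, $\mathbb EX'\le\lambda h_0^{-2}$. By (11) and (12), for large $h_0$ the expected cost is at most
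$$(1+\epsilon)\sum_{i\le\lambda}c(\mu_i)+\epsilon T_\lambda+CK.$$

*Good arms in step (c).* Let $X$ count the good arms that a complete step (b) leaves unaccepted. Step (c) contributes only if $X>m-\lambda$. Given the census,
$$\mathbb E[X\,\mathbb 1\{X>m-\lambda\}]\le2\lambda/h_0.$$
Indeed, if $\lambda\ge m/2$, use $\mathbb EX\le mh_0^{-2}$. Otherwise the left side is at most $m\,\mathbb P[X>m/2]\le m(2/h_0)^m\le2/h_0$.

For each arm, the last count at which its empirical mean in step (c) is more than $\eta$ from its mean has expectation at most $C$, by Hoeffding's inequality. After that count, a good arm has $E_I\ge\frac n2d(z_0-2\eta,e_I)-C$ for every lower cell. Given the census, it therefore takes at most $2n(z_0)+C$ expected pulls, independently of $X$. By (12), the good arms contribute at most $\epsilon T_\lambda+CK$.

*Bad arms in step (c).* For a good arm $i$ in cell $I$, put $\ell_i=\log w_I-\sup_nE_I$. Its index is always at least $\ell_i$. Let $\ell^*$ be the $\lambda$-th largest of $\ell_1,\dots,\ell_m$.

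No arm with index below $\ell^*$ is pulled before $\tau^{\rm II}$. If $\ell^*\le-\log(A_0/\delta)$, this follows from the discard rule. Otherwise no arm with $\ell_i\ge\ell^*$ is ever discarded, and one of them remains until $\lambda$ arms have been accepted.

The event $\ell^*\le\log(m-\lambda+1)-u$ requires at least $m-\lambda+1$ of the $\ell_i$ to be that small. By (10), Markov's inequality and Lemma 5(ii), its probability is at most
$$e^{-u}\sum_{I\text{ upper}}Kp_I\,\mathbb Ew_I^{-1}\le Ce^{-u}.$$
Hence $\zeta'=(\log(m-\lambda+1)-\ell^*)^+$ has mean at most $C$.

Take a bad arm of mean $y$ and an upper cell $I$, and put $x=\min\{e_I+2\eta,1-\gamma\}$. Then $\log w_I\le\zeta+\log(1+G(x))$. After the arm's last deviation by more than $\eta$, we have $E_I\ge nd(y,x)/(1+\epsilon)-C$. From then on, its index is below $\ell^*$ whenever
$$n>(1+\epsilon)g(y)+C(1+\zeta+\zeta').$$
The arm thus takes at most $(1+\epsilon)g(y)+C$ expected pulls. Adding the three contributions proves (a). ∎

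We turn to Phase I. Condition on the census of an epoch. For a plan $P$, let $\operatorname{cost}(P)$ and $\operatorname{yield}(P)$ be the expected numbers of pulls and acceptances when $P$ is applied to all arms. Both are sums of nonnegative contributions from the nodes of $P$. Every node has positive cost, and every trial node has positive yield.

A *position* in a schedule $\sigma$ is a pair $(j,f)$: the passes before $j$ are complete, and pass $j$ has visited the marks up to $f$. The expected cost and yield at $(j,f)$ interpolate linearly between those of $P_{j-1}$ and $P_j$. Let $\Phi_\sigma$ be the resulting yield as a function of cost, extended as a constant at both ends. Put
$$\Psi(\theta)=\max_P\{\theta\operatorname{yield}(P)-\operatorname{cost}(P)\}.$$

The next lemma shows that one schedule is best for all budgets at once.

**Lemma 7.** *The function $\Phi=\max_\sigma\Phi_\sigma$ is concave on $[0,\infty)$ and equals $\Phi_\sigma$ for a single schedule $\sigma$. It reaches each $\ell\in[0,\operatorname{yield}(\mathbb T)]$ at cost $\theta\ell-\Psi(\theta)$ for some $\theta>0$.*

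*Proof.* By additivity, the maximizers defining $\Psi(\theta)$ are closed under union. Let $P(\theta)$ be the largest one.

Let $\theta<\theta'$. The nodes of $P(\theta)\setminus P(\theta')$ have nonnegative total value at $\theta$, since otherwise $P(\theta)\cap P(\theta')$ would beat $P(\theta)$. They then have nonnegative total value at $\theta'$, and can be added to $P(\theta')$. Hence $P(\theta)\subseteq P(\theta')$.

We have $P(0)=\emptyset$, and $P(\theta)=\mathbb T$ for large $\theta$. The distinct plans $P(\theta)$ therefore form a schedule. Two consecutive plans are both optimal at the value of $\theta$ where one replaces the other. Each segment of this schedule's graph thus lies on a line $\theta\cdot\text{yield}-\text{cost}=\Psi(\theta)$. The graph of every schedule lies on or below all these lines, and the claims follow. ∎

**Lemma 8.** *If $\lambda\le(1-\kappa)m$ and $h$ is large, then*
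$$\Phi\big((1+3\epsilon)V_h(\lambda)+2b\lambda\big)\ge(1+h^{-2})\lambda.$$

*Proof.* Put $\ell=(1+h^{-2})\lambda$. By Lemma 6(ii), $\ell\le(1-h^{-2})m\le\operatorname{yield}(\mathbb T)$. By Lemma 7, $\Phi$ reaches $\ell$ at cost $\theta'\ell-\Psi(\theta')$ for some $\theta'$. If $\theta'\le b$, this cost is at most $2b\lambda$.

Otherwise write $\theta'=b+(1+\epsilon)\theta$, and put $\tilde\theta=(1-h^{-2})\theta$. Let $W$ attain $\Pi(\tilde\theta)$. Consider the plan that screens with $W$ and then uses all cutoffs with $(1+4\eta)n(z)\le\theta'$.

By Lemma 6(i), the net value at $\theta'$ of the trials on a shortlisted arm is at least
$$\mathbb E\big[(\theta'-(1+4\eta)n(\hat z))\,\mathbb 1\{\text{accepted}\}\big]-|Z|C_\eta\sqrt h,$$
where $\hat z$ is the accepting cutoff. The integrand is nonnegative.

If the arm is good, with mean $x$ and $c(x)<\theta$, then the plan includes $z(x)$ by (11). The arm is accepted at some $\hat z\ge z(x)$ with probability at least $1-h^{-2}$. The expectation is then at least
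$$(1-h^{-2})(1+\epsilon)(\theta-c(x))\ge(1+\epsilon)(\tilde\theta-c(x))^+.$$

For large $h$ we have $|Z|C_\eta\sqrt h\le\epsilon h$, and always $hq_W\le s_W$. Summing over the arms gives $\Psi(\theta')\ge(1+\epsilon)\Pi(\tilde\theta)$. Therefore
$$\theta'\ell-\Psi(\theta')\le b\ell+(1+\epsilon)V_h\Big(\frac\ell{1-h^{-2}}\Big).$$
The argument of $V_h$ is at most $(1+3h^{-2})\lambda$. By Lemma 1(iii), its value is at most $(1+C_\gamma/(\kappa h))V_h(\lambda)\le(1+\epsilon)V_h(\lambda)$ for large $h$. ∎

**Lemma 9.** *Consider a sequence of problems with $\lambda\le(1-\kappa)m$ and $\lambda,H\to\infty$. Write $V=V_h(\lambda)$, and take an epoch whose size satisfies $(1+6\epsilon)V\le Q=O(V)$. With probability tending to one, step (d) accepts $\lambda$ arms within $(1+6\epsilon)V$ pulls.*

*Proof.* With probability tending to one, $\zeta\le\sqrt H$. Condition on such a census. By Lemma 1, $Q$ is of order $\lambda H$, so $b=o(H)$ and $n(z_0)=O(H)$.

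Put $t_k=(1+k\epsilon)V$ and $Y=\Phi(t_4)$. Lemma 8 gives $Y\ge(1+h^{-2})\lambda$ eventually. Concavity gives $\Phi(2Q)=O(Y)$.

Run a schedule $\sigma$ with retention probability $\rho'\in\{\rho,1\}$. Let $\hat\Phi_\sigma(t)$ be $1/\rho'$ times the number of acceptances within $\rho't$ pulls. Consider a fixed position of expected cost at most $2Q$. The numbers of pulls and of acceptances up to that position are sums of independent nonnegative terms, one for each arm, bounded by $O(H)$ and by 1 respectively. Their variances are therefore $O(HQ)=o(Q^2)$ and $O(Y)=o(Y^2)$.

Fix $\iota\in(0,1)$. Apply Chebyshev's inequality at the finitely many such positions whose expected cost is a multiple of $\iota Q/2$, and at the final position if its cost is at most $2Q$. By monotonicity, with probability tending to one,

$$\Phi_\sigma(t-\iota Q)-\iota Y\le\hat\Phi_\sigma(t)\le\Phi_\sigma(t+\iota Q)+\iota Y\qquad\text{for all }t\in[0,Q].\tag{13}$$

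Since $\iota$ is arbitrary, the score of $\sigma$ divided by $\rho^2$ equals $\int_0^Q\Phi_\sigma+o_{\mathbb P}(QY)$. There are finitely many schedules, and one of them attains $\Phi$ everywhere. The selected schedule $\hat\sigma$ therefore satisfies
$$\int_0^Q(\Phi-\Phi_{\hat\sigma})=o_{\mathbb P}(QY).$$
The integrand is nonnegative, and both functions are nondecreasing. Hence
$$Y-\Phi_{\hat\sigma}(t_5)\le\frac1{\epsilon V}\int_{t_4}^{t_5}(\Phi-\Phi_{\hat\sigma})=o_{\mathbb P}(Y).$$
Apply (13) to the fresh run in step (d). Within $t_6$ pulls it accepts at least $Y-o_{\mathbb P}(Y)$ arms, which is at least $\lambda$ with probability tending to one. ∎

*Proof of Theorem 3(b).* It suffices to prove the bound along every sequence as in Lemma 9.

Put $a=e^{1/\epsilon}$. Steps (a)–(c) of an epoch use at most $C\rho Q$ pulls, with $C$ independent of $\rho$ and $A$. Choose $\rho$ so that this is at most $\epsilon Q/a$. A whole epoch then uses at most $2Q$ pulls.

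Consider the first epoch of size at least $t_6=(1+6\epsilon)V$. Once $V$ is large, its size is $t_6a^{U'}$ with $U'$ uniform on $[0,1)$. The earlier epochs use at most $4t_6a^{U'-1}$ pulls, and this has mean at most $4\epsilon t_6$. Steps (a)–(c) of this epoch use at most $\epsilon t_6$ pulls. By Lemma 9, step (d) reaches $\lambda$ acceptances within $t_6$ pulls, except with probability $o(1)$ uniformly in $U'$.

It remains to show that the expected further time after a failure is $O(V)$. Consider step (b) of a later epoch, of size $Q$, with its time limit removed. Until it has accepted $\lambda$ distinct arms, each draw produces a new one with probability at least $\kappa m/(2K)$. By Lemma 6(i), given the census, a draw costs at most $C+2n(z_0)m/K$ pulls on average. Wald's identity and (11) bound the expected time to accept $\lambda$ distinct arms by
$$C\lambda\big(H+\log^+(Q/\lambda)\big).$$
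By Markov's inequality and Lemma 1(ii), the limit $\rho Q$ is exceeded with probability at most $1/(2a)$ whenever $Q\ge CV$, for a large enough $C$.

Given $U$, the epochs are independent, and their sizes grow by the factor $a$. The expected further time is therefore $O(V)$. Altogether,
$$\mathbb E\tau^{\rm I}\le(1+5\epsilon)(1+6\epsilon)V+o(V),$$
which proves (b). ∎
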